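\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rob}{\textnormal{\textsc{Rob}}}
\newcommand{\Gap}{\textnormal{\textsc{Gap}}}
\newcommand{\CGap}{\textnormal{\textsc{Coupled-Gap}}}

\begin{document}

\title{Approximating Robust Multi-Stage Problems in the Polynomial Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Phase Transition at Ratio Two for Nonnegative Rows under Independent Polyhedral Uncertainty}
\maketitle

\begin{abstract}
We ask how many quantifier alternations are needed to approximate a robust multi-stage problem. Decisions are binary, are taken in a fixed number $K\ge 2$ of stages, and obey arbitrary certain linear constraints. The objective is the largest of a fixed number $m\ge2$ of rows, whose nonnegative coefficients depend affinely on parameters from a polytope.

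If every stage has its own polytope, we determine the level of $\rho$-approximation in the polynomial hierarchy up to a constant factor, for all ratios $\rho$ bounded away from two. Below two, the level is $\Theta(K)$. Between two and $m$, it is $\Theta(\min\{K,m/\rho\})$, and hence bounded independently of the number of stages. The problem is in NP for $\rho\ge m$ and $\Sigma_3^p$-hard for $\rho<m$. So $m$ is exactly the best ratio that a compact mixed-integer program can guarantee, unless the hierarchy collapses. These lower bounds hold for continuous budgeted uncertainty with budget one. If a single polytope may couple the stages, the threshold for NP is still $m$, but every smaller ratio is $\Sigma^p_{2K-1}$-complete.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The level of a robust problem in the polynomial hierarchy tells us which solver it needs. A problem in NP can be handed to a mixed-integer programming (MIP) solver as one model of polynomial size. Higher levels call for nested methods.

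Goerigk, Lendl and Wulf \cite{GLW22} found a sharp contrast for two-stage problems with discrete recourse and continuous budgeted uncertainty. If only the objective is uncertain, convexity removes two quantifiers and the problem lies in NP. If many constraints are uncertain, it is $\Sigma_3^p$-hard. They asked when $\Sigma^p_3$-hardness extends to constant-factor approximation.

Their hardness proof for continuous uncertainty depends on constraint violations that vanish as the instance grows. It leaves open whether convexity still helps a modeler who accepts some slack. Can a compact MIP come close to the optimum? If it cannot, how many levels of nesting are needed for a given accuracy?

We answer both questions for problems with nonnegative uncertain rows. When the stages have independent uncertainty sets, the answer changes at ratio two. For better ratios, the number of quantifiers is proportional to the number of \emph{stages}. For worse ratios, it is bounded in terms of the number of uncertain \emph{rows}, however many stages there are.

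\subsection{Background}

Adjustable robustness goes back to \cite{BGGN04} and budgeted uncertainty to \cite{BS04}. For discrete budgets, the $\Sigma^p_{2K-1}$-completeness results of \cite{GLW22} have since been turned into meta-theorems that cover many nominal problems \cite{GW23,GJOW26}. Poss, Kurtz, Goerigk and Henke \cite{PKGH26} classify static, two-stage and finitely adaptable problems according to which variables are discrete. These results concern exact solution. For discrete budgets, no approximation ratio helps in general, because the traveling salesman reduction of \cite{GLW22} separates value zero from value one. We therefore study convex uncertainty.

In two-stage problems with convex uncertainty of dimension $d$ in the objective alone, $d+1$ recourse decisions suffice; see \cite{HKW15,BK17,Kur24}. Small sets of recourse decisions are also behind the NP-membership in \cite{GLW22}. With uncertain constraints, exponentially many recourse decisions may be needed \cite{HKW15,Kur24}. For continuous recourse and a growing number of constraints, this persists under approximation \cite{EG18}. Such bounds limit one solution method and do not exclude other compact models.

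Several ideas that we use come from outside robust optimization. Umans \cite{Uma99} proved inapproximability in the polynomial hierarchy by means of dispersers. Mossel and Umans \cite{MU02} used dispersers and list-decodable codes to show that the VC dimension is $\Sigma_3^p$-hard to approximate below ratio two, while ratio two is in the class AM. Our lower bounds follow this use of codes and rely on the Reed--Solomon decoder of \cite{Sud97,GS99}. Our upper bound is similar in spirit to the collapse of Arthur--Merlin games with constantly many rounds \cite{BM88}. Its proof builds small sets of responses, as is done for large games in \cite{LY94}, and uses a potential function, as is done in online load balancing \cite{AAFPW97}. We know of no earlier result that locates the approximation of robust multi-stage problems with several uncertain rows in the hierarchy.

\subsection{Contributions}

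Let $K\ge2$ be the number of stages and put $T=K-1$. An instance consists of
\begin{itemize}
\item a set $\X\subseteq\{0,1\}^{n_0}\times\dots\times\{0,1\}^{n_T}$ given by linear inequalities,
\item nonempty rational polytopes $\Z_k\subseteq\R_{\ge0}^{d_k}$ for $k=1,\dots,T$, given by linear inequalities,
\item matrices $A_0$ and $A_k(\zeta)=A_{k,0}+\sum_l\zeta_lA_{k,l}$ with $m$ rows, where $A_0$ and all $A_{k,l}$ are rational and nonnegative.
\end{itemize}
The decision maker (she) and the adversary (he) move alternately. The value of the instance is
\[
\Rob=\min_{x^0}\ \max_{\zeta^1\in\Z_1}\ \min_{x^1}\ \cdots\ \max_{\zeta^T\in\Z_T}\ \min_{x^T}\ \Bigl\|A_0x^0+\sum_{k=1}^TA_k(\zeta^k)x^k\Bigr\|_\infty ,
\]
where the $x^k$ are binary and the cost is $\infty$ if $(x^0,\dots,x^T)\notin\X$. We call the vector inside the norm the \emph{load}. A row may stand for an uncertain objective or an uncertain capacity constraint, scaled so that its bound is one. Then $\Rob\le1$ expresses robust feasibility, and $\Rob\le\rho$ expresses feasibility after the uncertain rows are relaxed by the factor $\rho$. The constraints of $\X$ are never relaxed. The case $m=1$ is objective uncertainty.

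\begin{quote}
Problem $\Gap(K,m,\rho)$\\
\textbf{Instance:} An instance as above, with the promise that $\Rob\le1$ or $\Rob>\rho$.\\
\textbf{Question:} Is $\Rob\le 1$?
\end{quote}

The numbers $K$, $m$ and $\rho\ge1$ are constants, and the degrees of polynomial bounds may depend on them. The problem lies in a complexity class if some language of that class contains all Yes-instances and no No-instance. Membership in NP thus means that one can construct in polynomial time a MIP that is feasible if $\Rob\le1$ and infeasible if $\Rob>\rho$.

As in the multi-stage model of \cite{GLW22}, the sets $\Z_k$ are independent of each other. In the variant $\CGap(K,m,\rho)$, their product is replaced by an arbitrary nonempty rational polytope $\Z\subseteq\R_{\ge0}^{d_1+\dots+d_T}$, and every prefix $(\zeta^1,\dots,\zeta^k)$ played by the adversary must extend to a point of $\Z$. For a finite index set $I$, we write
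\[
\Delta(I)=\{\zeta\in[0,1]^I:\|\zeta\|_1\le1\}
\]
for the continuous budgeted set with $\Gamma=1$. An instance has \emph{unit budgets} if every $\Z_k$ is of this form.

Our results for $m\ge2$ and $0<\varepsilon\le1$ are as follows.
\begin{itemize}
\item Our main result is that for $2+\varepsilon\le\rho<m$, the problem $\Gap(K,m,\rho)$ lies on level $O(\varepsilon^{-3}m/\rho)$ of the hierarchy for every fixed $K$ (Section~\ref{sec:collapse}).
\item The dependence on $m$ and $\rho$ is optimal. For $\rho<m$, the problem is hard for level $\min\{2K-1,2\lceil m/\rho\rceil-1\}$, even with unit budgets (Section~\ref{sec:rows}).
\item The constant two is optimal. For $\rho\le2-\varepsilon$, the problem is hard for level $\lceil\varepsilon K\rceil$, even with two rows and unit budgets (Section~\ref{sec:stages}).
\item Independence is necessary. The problem $\CGap(K,m,\rho)$ is $\Sigma^p_{2K-1}$-complete for every $\rho<m$. Both problems are in NP for $\rho\ge m$ (Section~\ref{sec:coupled}).
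\end{itemize}
Table~\ref{tab:overview} gives an overview. Section~\ref{sec:tests} develops the tools for the lower bounds, and Section~\ref{sec:conclusions} lists open questions.

\begin{table}[htbp]
\centering
\begin{tabular}{r|cc}
ratio & independent stages & coupled stages\\ \hline
$1\le\rho\le2-\varepsilon$ & $\Theta(K)$ & $2K-1$\\
$2+\varepsilon\le\rho<m$ & $\Theta(\min\{K,m/\rho\})$ & $2K-1$\\
$\rho\ge m$ & $1$ (NP) & $1$ (NP)
\end{tabular}
\caption{The least $j$ such that $\rho$-approximation lies in $\Sigma^p_j$, for fixed $K,m\ge2$, provided that the hierarchy does not collapse. The hidden constants depend only on $\varepsilon$.}
\label{tab:overview}
\end{table}

\section{Testing a Continuous Adversary}
\label{sec:tests}

All our reductions start from the following problem, which is $\Sigma^p_{2j+1}$-complete \cite{Sto76,Wra76}.

\begin{quote}
Problem $\mathrm{QSAT}_{2j+1}$\\
\textbf{Instance:} A Boolean formula $\psi$ in blocks $a_0,b_1,a_1,\dots,b_j,a_j$ of $n$ variables each.\\
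\textbf{Question:} Is the sentence $\exists a_0\,\forall b_1\,\exists a_1\cdots\forall b_j\,\exists a_j:\psi$ true?
\end{quote}

We view the sentence as a game in which a \emph{prover} chooses the $a_k$ and a \emph{refuter} chooses the $b_k$. The adversary has to play the refuter, which raises two difficulties. The set $\X$ does not depend on the scenario, so only the load can make the decision maker acknowledge a string $b_k$. Moreover, the adversary may spread his budget so that it encodes no string at all. We let the decision maker name a small set of points that carry much of the budget. These points are largely exempt from charges, but she has to answer every string that they could encode.

Let $\F$ be the field of prime order $q$. For $b\in\{0,1\}^n$, let $P_b$ be the polynomial over $\F$ of degree less than $n$ with coefficient vector $b$. Given rational constants $D\ge1$ and $0<\eta\le1$, we let $q$ be the smallest prime with $q\ge4nD/\eta^2$, so $q=O(n)$. The \emph{list} of a set $H\subseteq\F\times\F$ is
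\[
\Lambda(H)=\bigl\{b\in\{0,1\}^n:\ (s,P_b(s))\in H\text{ for more than $\eta q$ elements }s\in\F\bigr\}.
\]

\begin{lemma}\label{lem:list}
If $|H|\le Dq$, then $\Lambda(H)$ can be computed in time polynomial in $n$. In particular, it has polynomial size.
\end{lemma}
\begin{proof}
Given $N$ distinct points of $\F\times\F$, the algorithm of Guruswami and Sudan \cite{GS99} lists all polynomials of degree less than $n$ that pass through more than $\sqrt{nN}$ of them. The points may share first coordinates, and the algorithm can be run deterministically in time polynomial in $n$, $N$ and $q$. Here $\sqrt{n|H|}\le\eta q/2$.
\end{proof}

Next we describe the charges. Fix a rational $\delta\in(0,1)$ and let $t=\lceil\delta^{-2}\rceil$. Let $Q$ be a finite alphabet and $\Omega=\F\times Q$. The scenarios are the vectors $\zeta\in\Delta(\Omega^t)$, whose coordinates are indexed by tuples $\omega=(\omega_1,\dots,\omega_t)$ of points. The \emph{weight} of a point $p\in\Omega$ is
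\[
w(p)=\sum_{l=1}^t\ \sum_{\omega:\,\omega_l=p}\zeta_\omega .
\]
The weights sum to at most $t$. For a function $c:\F\to Q$, let $\zeta[c]$ be the uniform distribution on the $q^t$ tuples whose entries all lie on the graph of $c$.

A \emph{test} $(H,l,s,\chi)$ consists of a set $H\subseteq\Omega$, a position $l\in\{1,\dots,t\}$, an element $s\in\F$ and a map $\chi:Q\to\{1,\dots,m\}$. For each symbol $\sigma\in Q$, it adds the amount
\begin{equation}\label{eq:charge}
q\sum\bigl\{\zeta_\omega:\ \omega_l=(s,\sigma)\text{ and }\omega_{l'}\notin H\text{ for all }l'\ne l\bigr\}
\end{equation}
to row $\chi(\sigma)$.

\begin{lemma}\label{lem:test}
Let $H\subseteq\Omega$.
\begin{enumerate}
\item[(a)] Let $\zeta\in\Delta(\Omega^t)$. If $H$ contains every point of weight at least $\delta/q$, then some test $(H,l,s,\chi)$ adds at most $1/m+4\delta$ to each row.
\item[(b)] Let $\zeta=\zeta[c]$. If $H$ contains at most $\delta q/t$ points of the graph of $c$, then every test $(H,l,s,\chi)$ adds at least $1-\delta$ to some row.
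\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $U(l,s)$ be the sum of \eqref{eq:charge} over all $\sigma$, and let $V(l,s)$ be the sum over those $\sigma$ with $(s,\sigma)\in H$. For each $l$, a tuple contributes to $U(l,s)$ for at most one $s$. Hence the average of $U$ over the $tq$ pairs $(l,s)$ is at most $1$. A tuple contributes to $V(l,s)$ only if $\omega_l$ is its unique entry in $H$, and thus for at most one pair $(l,s)$. Hence the average of $V$ is at most $1/t\le\delta^2$.

Choose a pair with $U+V/\delta\le1+\delta$. Then $U\le1+\delta$ and $V\le2\delta$. If $(s,\sigma)\notin H$, the amount \eqref{eq:charge} is at most $q\,w(s,\sigma)<\delta$. Assign these symbols one at a time to a row that has received least so far. Each row receives at most $U/m+\delta$. Assign the other symbols arbitrarily. In total, each row receives at most $(1+\delta)/m+3\delta\le 1/m+4\delta$.

(b) Under $\zeta[c]$, the entries of $\omega$ are independent and uniform on the graph of $c$. So the amount \eqref{eq:charge} for $\sigma=c(s)$ is at least $q\cdot q^{-1}(1-\delta/t)^{t-1}\ge1-\delta$.
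\end{proof}

We describe the instances in our reductions as games. In stage $k$, the decision maker writes down polynomially many bits. Her bits so far determine a linear map from $\zeta^k$ to the $m$ rows, whose nonzero coefficients take at most two prescribed positive values. Whether her bits obey the rules can be checked in polynomial time, without looking at the scenarios.

Such a game is an instance of our model. For each row $i$, coordinate $\omega$ and prescribed value $\kappa$, introduce a binary variable of stage $k$ with coefficient $\kappa\zeta^k_\omega$ in row $i$. A circuit of polynomial size checks the rules and the values of these variables. Write the circuit as a system of linear inequalities, and put its gate variables into the last stage with zero columns.

Finally, suppose that true sentences give $\Rob\le\alpha$ and false sentences give $\Rob>\rho\alpha$, for a rational $\alpha>0$. Then division of all matrices by $\alpha$ completes the reduction.

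\section{Coupled Uncertainty}
\label{sec:coupled}

We start with the more general model, in which there is a single threshold. The upper bounds of this section also apply to $\Gap(K,m,\rho)$. The NP bound sums up the rows and then applies, stage by stage, the known argument for two-stage objective uncertainty \cite{HKW15,GLW22,Kur24}.

\begin{theorem}\label{thm:np}
The problem $\CGap(K,m,\rho)$ is in $\Sigma^p_{2K-1}$ for all $\rho\ge1$, and it is in NP for $\rho\ge m$.
\end{theorem}
\begin{proof}
Sontag \cite{Son85} showed that sentences of linear real arithmetic with a fixed number $i$ of quantifier blocks, the first one existential, can be decided in $\Sigma^p_i$. The statement $\Rob\le1$ is such a sentence with $2K-1$ blocks. Its quantifier-free part says that $\zeta\notin\Z$, or else $x\in\X$ and no row exceeds one. Each product of a binary variable and a coordinate of $\zeta$ is represented by a new variable in the last block. This proves the first assertion.

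Let $\Rob_1$ be the value obtained when the cost is the sum of the rows. Then $\Rob\le\Rob_1\le m\Rob$. It suffices to show that $\Rob_1\le\theta$ has a short certificate, and to take $\theta=m$.

Let $d=d_1+\dots+d_T$. For $\Y\subseteq\X$ and $h=(x^0,\dots,x^k)$, let $W_\Y(h)$ be the set of admissible prefixes $(\zeta^1,\dots,\zeta^k)$ from which the adversary can force a cost above $\theta$ when $\X$ is replaced by $\Y$. For $k=T$, this set is $\Z$ if $h\notin\Y$, and otherwise it is cut out of $\Z$ by one strict linear inequality. For $k<T$, it is a projection of $\bigcap_xW_\Y(h,x)$. So all these sets are convex, and they shrink as $\Y$ grows.

\textbf{Claim:} If a convex set $C$ is disjoint from $W_\X(h)$, then it is disjoint from $W_\Y(h)$ for some $\Y\subseteq\X$ with $|\Y|\le(d+1)^{T-k}$.

\emph{Proof of the claim.} For $k=T$, take $\Y=\{h\}\cap\X$. For $k<T$, the set $C'=C\times\R^{d_{k+1}}$ is disjoint from $\bigcap_xW_\X(h,x)$. By Helly's theorem there are decisions $y_1,\dots,y_{d+1}$ with
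\[
C'\cap W_\X(h,y_1)\cap\dots\cap W_\X(h,y_{d+1})=\emptyset .
\]
For $i=1,\dots,d+1$ in turn, apply induction to $(h,y_i)$ and the intersection of the other sets currently in this expression. This replaces $W_\X(h,y_i)$ by some $W_{\Y_i}(h,y_i)$ and keeps the intersection empty. The union of the $\Y_i$ proves the claim.

By the claim for $k=0$, we have $\Rob_1\le\theta$ if and only if $W_\Y(x^0)=\emptyset$ for some $x^0$ and some $\Y\subseteq\X$ of size at most $(d+1)^T$. To check this, introduce a vector $\zeta_y\in\Z$ for each $y\in\Y$ that starts with $x^0$. Require that $y$ costs more than $\theta$ under $\zeta_y$, and that $\zeta_y^k=\zeta_{y'}^k$ whenever $y$ and $y'$ agree before stage $k$. This linear system is solvable exactly if $W_\Y(x^0)\neq\emptyset$, and its solvability can be decided in polynomial time.
\end{proof}

Summing up the rows is a crude relaxation. The next theorem shows that any better ratio requires all $2K-1$ quantifiers.

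\begin{theorem}\label{thm:coupled}
For $1\le\rho<m$, the problem $\CGap(K,m,\rho)$ is $\Sigma^p_{2K-1}$-complete. For $K=2$, this holds with a unit budget.
\end{theorem}
\begin{proof}
We reduce from $\mathrm{QSAT}_{2T+1}$. Choose $\delta$ with $1-\delta>\rho(1/m+4\delta)$, and let $t=\lceil\delta^{-2}\rceil$, $D=t/\delta$, $\eta=\delta/t$ and $Q=\F^T$. For $\zeta\in\Delta(\Omega^t)$ with weights $w$, define $w_k:\F\times\F\to\R_{\ge0}$ by
\[
w_k(s,\sigma)=\sum\{w(s,\sigma_1,\dots,\sigma_T):\sigma_k=\sigma\}.
\]
The $w_k$ are linear in $\zeta$. Let $\Z=\{(w_1,\dots,w_{T-1},\zeta):\zeta\in\Delta(\Omega^t)\}$. So stage $k<T$ reveals $w_k$, and stage $T$ reveals $\zeta$ and with it $w_T$. For $K=2$ we have $\Z=\Delta(\Omega^t)$.

In stage $0$, the decision maker chooses $a_0$. In stage $k\ge1$, she chooses a set $H_k\subseteq\F\times\F$ with $|H_k|\le Dq$. She also writes a \emph{table} with an answer $a_k$ for each sequence
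\[
(b_1,\dots,b_k)\in\Lambda(H_1)\times\dots\times\Lambda(H_k).
\]
The rules require that every sequence in the last table satisfies $\psi$, together with $a_0$ and the answers to its prefixes. By Lemma~\ref{lem:list}, the tables have polynomial size and can be checked in polynomial time. In stage $T$, she also chooses a test whose set is
\[
H=\{(s,\sigma_1,\dots,\sigma_T):(s,\sigma_k)\in H_k\text{ for all }k\}.
\]
This test is the only source of load.

\textbf{Claim 1:} If the sentence is true, then $\Rob\le1/m+4\delta$.

\emph{Proof of the claim.} She fills the tables from a winning strategy of the prover, and she takes $H_k=\{(s,\sigma):w_k(s,\sigma)\ge\delta/q\}$. The values of $w_k$ sum to at most $t$, so $|H_k|\le Dq$. Since $w(s,\sigma_1,\dots,\sigma_T)\le w_k(s,\sigma_k)$, the set $H$ contains all points of weight at least $\delta/q$. Now apply Lemma~\ref{lem:test}(a).

\textbf{Claim 2:} If the sentence is false, then $\Rob\ge1-\delta$.

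\emph{Proof of the claim.} As long as his earlier strings appear in the lists, the adversary reads the answers from the tables and chooses $b_k$ by a winning strategy of the refuter. After a string has been missed, he chooses the remaining ones arbitrarily. In stage $k<T$, he plays the vector $w_k$ that equals $t/q$ on the graph of $P_{b_k}$ and zero elsewhere. In stage $T$, he plays $\zeta[c]$ with $c=(P_{b_1},\dots,P_{b_T})$. These moves form a point of $\Z$.

If $b_k\in\Lambda(H_k)$ for all $k$, then the last table violates $\psi$ and the cost is infinite. Otherwise $H$ contains at most $\eta q=\delta q/t$ points of the graph of $c$, and Lemma~\ref{lem:test}(b) applies.

The two claims and the choice of $\delta$ give hardness. Theorem~\ref{thm:np} gives membership.
\end{proof}

The same instances yield an unconditional statement about finite adaptability, where a set of recourse decisions is fixed before the scenario is revealed.

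\begin{cor}
For $K=2$ and $d$ uncertain parameters, some first-stage decision together with at most $d+1$ recourse decisions has worst-case cost at most $m\Rob$. For fixed $m$ and $1\le\rho<m$, there are instances with a unit budget in which cost $\rho\Rob$ requires $2^{d^{\Omega(1)}}$ recourse decisions.
\end{cor}
\begin{proof}
The first assertion is the claim in the proof of Theorem~\ref{thm:np} with $\theta=\Rob_1$. For the second, let $\psi$ be a tautology in the last proof, where $d=q^{2t}=n^{O(1)}$. Each recourse decision has a list of size $n^{O(1)}$. If some $b$ lies in none of the lists, then the scenario $\zeta[P_b]$ forces cost at least $1-\delta>\rho\Rob$. So $2^n/n^{O(1)}$ decisions are needed.
\end{proof}

\section{Stagewise Independent Uncertainty}
\label{sec:independent}

We now turn to $\Gap(K,m,\rho)$. Section~\ref{sec:collapse} proves the upper bound. Sections~\ref{sec:rows} and~\ref{sec:stages} prove the two lower bounds, and Section~\ref{sec:summary} combines the results.

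\subsection{A Collapse above Ratio Two}
\label{sec:collapse}

There are two ways to certify that the decision maker can handle the next scenario. One is to quantify over the scenario and then over her response, which costs two alternations. The other is to list polynomially many responses in advance, which costs none. We construct a certificate that uses the first way only $O(m/\rho)$ times along any play.

To find it, the decision maker runs an optimal strategy in a fictitious play, which she feeds with midpoints of two scenarios. If some midpoint involving the real scenario produces much fictitious load, she copies the response to it. This can happen only rarely, because the fictitious load is bounded. All other scenarios turn out to be covered by a short list. The factor two is the price of taking midpoints.

\begin{theorem}\label{thm:collapse}
Let $0<\varepsilon\le1$, $\rho\ge2+\varepsilon$ and $r=\lfloor6030\,m/(\varepsilon^3\rho)\rfloor$. For every fixed $K$, the problem $\Gap(K,m,\rho)$ is in $\Sigma^p_{2r+2}$.
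\end{theorem}
\begin{proof}
Put
\[
\beta=2+\varepsilon/2,\qquad B=\rho-\beta-\varepsilon/4,
\]
and fix a rational $\gamma$ with $0<\gamma\le\varepsilon/(8K)$. Since $\rho\ge2+\varepsilon$, we have $B/\rho\ge(\varepsilon/4)/(2+\varepsilon)\ge\varepsilon/12$. Let $\G$ be the set of vectors in $[0,B+\beta]^m$ whose entries are multiples of $\gamma$. This set does not depend on the instance. We write $\lfloor\cdot\rfloor_\gamma$ for rounding each entry down to a multiple of $\gamma$, and $\one$ for the all-ones vector.

We first discretize the scenarios. Let $\Z_k'$ be the set of rational points of $\Z_k$ with encoding length less than $N$, so that $|\Z_k'|\le2^N$. For a suitable $N$ that is polynomial in the input size, every $\zeta\in\Z_k$ has a point $\zeta'\in\Z_k'$ with
\begin{equation}\label{eq:net}
A_k(\zeta)x\le A_k(\zeta')x+\gamma\one\qquad\text{for all binary }x.
\end{equation}
To see this, write $\zeta$ as a convex combination of at most $d_k+1$ vertices, and round the multipliers to polynomially many binary digits while keeping their sum equal to one.

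Let $h=(x^0,\dots,x^k)$ be a sequence of decisions and let $R\in\G$. We think of $R$ as a record of the real load. For $k<T$, a \emph{move} is a pair $(x,R')\in\{0,1\}^{n_{k+1}}\times\G$. It \emph{serves} a scenario $\zeta\in\Z'_{k+1}$ if
\[
R+A_{k+1}(\zeta)x\le R'+\gamma\one .
\]
We define predicates $C_j(h,R)$ for $j\ge-1$. The predicate $C_{-1}$ is always false. For $j\ge0$ and $k=T$, the predicate $C_j(h,R)$ holds if and only if $h\in\X$. For $j\ge0$ and $k<T$, it holds if and only if there is a set $M$ of at most $|\G|\lceil9N/\varepsilon\rceil$ moves such that
\begin{enumerate}
\item[(i)] $C_j((h,x),R')$ holds for every $(x,R')\in M$, and
\item[(ii)] every $\zeta\in\Z'_{k+1}$ is served by a move in $M$, or by some move $(x,R')$ for which $C_{j-1}((h,x),R')$ holds.
\end{enumerate}
We \emph{accept} an instance if there are $x^0$ and $R\in\G$ with $A_0x^0\le R+\gamma\one$ and $C_r(x^0,R)$.

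\medskip
\textbf{Claim 1:} The accepted instances form a language in $\Sigma^p_{2r+2}$.

\emph{Proof of the claim.} We show by downward induction on $k$ that $C_j$ is a $\Sigma^p_{2j+2}$ predicate for $0\le j\le r$. This is clear for $k=T$. Condition (i) is a conjunction of polynomially many $\Sigma^p_{2j+2}$ statements and hence is in $\Sigma^p_{2j+2}$. Condition (ii) is in coNP for $j=0$. For $j\ge1$, it consists of a universal and an existential quantifier in front of a $\Sigma^p_{2j}$ predicate. In both cases it is in $\Pi^p_{2j+1}\subseteq\Sigma^p_{2j+2}$. The existential quantifier over $M$ does not leave this class. Since the induction has constantly many steps, all sizes remain polynomial.

\medskip
\textbf{Claim 2:} Every accepted instance has $\Rob\le\rho$.

\emph{Proof of the claim.} After stage $k$, the decision maker maintains a vector $R\in\G$ such that $C_j(h,R)$ holds for some $j$ and the load is at most $R+(2k+1)\gamma\one$. Acceptance provides this for $k=0$. Given the next scenario $\zeta$, she picks $\zeta'$ as in \eqref{eq:net} and plays a move that serves $\zeta'$ as in (ii). This preserves both properties. At the end $h\in\X$, and no row exceeds $B+\beta+2K\gamma\le\rho$.

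\medskip
It remains to show that instances with $\Rob\le1$ are accepted. Fix a strategy $\mathcal S$ of the decision maker that guarantees cost at most one. Consider any scenarios $\xi^1\in\Z_1,\dots,\xi^k\in\Z_k$, which we call fictitious. Let $h$ be the responses of $\mathcal S$ and let $F$ be the load of this partial play. The play can be completed and loads are nonnegative, so $F\le\one$. A \emph{position} is such a play together with a vector $R\in\G$ for which all entries of the \emph{slack}
\[
e=B\one+\beta F-R
\]
are positive. Note that a vector $R$ of nonnegative multiples of $\gamma$ with positive slack automatically lies in $\G$. The \emph{potential} of the position is $\Phi=\sum_{i=1}^m\ln(e_i/B)$. Every position satisfies
\[
\Phi\le m\ln(1+\beta/B)\le m\beta/B\le\Phi_{\max}:=30m/(\varepsilon\rho).
\]
Let $\tau=\varepsilon^2/201$.

\medskip
\textbf{Claim 3:} Let $j\ge-1$. If a position has $\Phi>\Phi_{\max}-(j+1)\tau$, then $C_j(h,R)$ holds.

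\emph{Proof of the claim.} For $j=-1$ there is no such position. For $k=T$ we have $h\in\X$. We proceed by downward induction on $k$. Let $j\ge0$ and $k<T$, and write $A=A_{k+1}$.

For $\xi\in\Z_{k+1}$, let $x(\xi)$ be the response of $\mathcal S$ when the fictitious play continues with $\xi$, and let $u(\xi)=A(\xi)x(\xi)$. For $v\in\R_{\ge0}^m$, put $\langle v\rangle=\sum_iv_i/e_i$. If $\zeta,\bar\zeta\in\Z_{k+1}$, then $\xi=(\zeta+\bar\zeta)/2$ lies in $\Z_{k+1}$. Since $A$ is affine and nonnegative,
\begin{equation}\label{eq:mid}
A(\zeta)x(\xi)\le2u(\xi)\qquad\text{and}\qquad A(\bar\zeta)x(\xi)\le2u(\xi).
\end{equation}
Call $\zeta\in\Z'_{k+1}$ \emph{costly} if $\langle u((\zeta+\bar\zeta)/2)\rangle\ge\varepsilon/100$ for some $\bar\zeta\in\Z_{k+1}$, and \emph{cheap} otherwise.

In both cases below, we serve a scenario $\zeta$ by choosing a fictitious scenario $\xi$ and setting
\[
x=x(\xi),\qquad u=u(\xi),\qquad v=A(\zeta)x,\qquad R'=\lfloor R+v\rfloor_\gamma .
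\]
The move $(x,R')$ serves $\zeta$. The fictitious play extended by $\xi$, together with $R'$, has slack
\begin{equation}\label{eq:slack}
e'\ge e+\beta u-v .
\end{equation}

\textbf{Case 1: Costly scenarios.} Let $\xi$ be a midpoint that witnesses that $\zeta$ is costly. By \eqref{eq:mid} and \eqref{eq:slack}, we have $e'\ge e+(\varepsilon/2)u$. So we obtain a position, and its potential $\Phi'$ satisfies
\[
\Phi'-\Phi\ge\sum_i\ln\Bigl(1+\frac{\varepsilon u_i}{2e_i}\Bigr)\ge\ln\Bigl(1+\frac\varepsilon2\langle u\rangle\Bigr)\ge\ln\Bigl(1+\frac{\varepsilon^2}{200}\Bigr)\ge\tau .
\]
Hence $\Phi'>\Phi_{\max}-j\tau$, and $C_{j-1}((h,x),R')$ holds by induction. (In particular, there are no costly scenarios if $j=0$.) Thus all costly scenarios satisfy (ii).

\textbf{Case 2: Cheap scenarios.} We build $M$ in rounds. Let $S\neq\emptyset$ be the set of cheap scenarios that $M$ does not yet serve. Let $\bar\zeta$ be the average of $S$, pick any $\zeta^*\in S$, and use the same $\xi=(\zeta^*+\bar\zeta)/2$ for all $\zeta\in S$. As $\zeta^*$ is cheap, $\langle u\rangle<\varepsilon/100$.

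By \eqref{eq:mid}, the average of $v=A(\zeta)x$ over $\zeta\in S$ is $A(\bar\zeta)x\le2u$. By Markov's inequality, a fraction of at least $\varepsilon/(8+\varepsilon)\ge\varepsilon/9$ of the scenarios in $S$ satisfies
\[
\langle v\rangle\le(2+\varepsilon/4)\langle u\rangle .
\]
(If $\langle u\rangle=0$, all of them do.) For such a scenario, put $z_i=(\beta u_i-v_i)/e_i$. Then
\[
\sum_iz_i\ge\frac\varepsilon4\langle u\rangle,\qquad
\sum_i|z_i|\le5\langle u\rangle<\frac12,\qquad
\sum_iz_i^2\le25\langle u\rangle^2\le\frac\varepsilon4\langle u\rangle .
\]
By \eqref{eq:slack} we have $e_i'\ge(1+z_i)e_i>0$, so we obtain a position. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, its potential is at least $\Phi$. By induction, $C_j((h,x),R')$ holds.

We add the moves of all these scenarios to $M$. They share the decision $x$, so there are at most $|\G|$ of them. After $\lceil9N/\varepsilon\rceil$ rounds, at most $2^N\exp(-N)<1$ cheap scenarios remain unserved. Hence $M$ has the permitted size and satisfies (i) and (ii). This proves the claim.

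\medskip
Finally, let $x^0$ be the first decision of $\mathcal S$ and let $R=\lfloor A_0x^0\rfloor_\gamma$. Then $R\le F$, so $e\ge B\one$ and $\Phi\ge0$. By the choice of $r$, we have $(r+1)\tau>\Phi_{\max}$. Claim 3 gives $C_r(x^0,R)$, so the instance is accepted.
\end{proof}

Independence enters where the real scenario is mixed into the fictitious play. For this, the real and the fictitious adversary must have the same options although their pasts differ.

\subsection{A Lower Bound in Terms of Rows}
\label{sec:rows}

Without coupling, each string of the adversary can still be tested in the stage in which he sends it. Each test uses about $1/m$ of every row, which leaves room for about $m/\rho$ rounds.

\begin{theorem}\label{thm:rows}
Let $1\le j\le K-1$ and $1\le\rho<m/j$. Then $\Gap(K,m,\rho)$ is $\Sigma^p_{2j+1}$-hard, even with unit budgets.
\end{theorem}
\begin{proof}
We reduce from $\mathrm{QSAT}_{2j+1}$. Choose $\delta$ with $1-\delta>\rho j(1/m+4\delta)$. Let $t=\lceil\delta^{-2}\rceil$, $D=t/\delta$, $\eta=\delta/t$, $Q=\F$ and $\Z_k=\Delta(\Omega^t)$.

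The decision maker chooses $a_0$ in stage $0$. In each stage $k=1,\dots,j$, she chooses a test $(H_k,l_k,s_k,\chi_k)$ with $|H_k|\le Dq$, which is applied to $\zeta^k$. She also writes a table on $\Lambda(H_1)\times\dots\times\Lambda(H_k)$ as in the proof of Theorem~\ref{thm:coupled}. The rules require that all sequences in table $j$ satisfy $\psi$ together with their answers. Later stages add no load.

Suppose that the sentence is true. She follows a winning strategy of the prover and lets $H_k$ consist of the points of weight at least $\delta/q$ under $\zeta^k$. There are at most $Dq$ such points. Lemma~\ref{lem:test}(a) gives $\Rob\le j(1/m+4\delta)$.

Suppose that the sentence is false. The adversary follows a winning strategy of the refuter and plays $\zeta[P_{b_k}]$ in stage $k$. If $b_k\in\Lambda(H_k)$, he reads $a_k$ from the table and continues. If this happens $j$ times, the cost is infinite. Otherwise some test adds at least $1-\delta$ to a row by Lemma~\ref{lem:test}(b). Hence $\Rob\ge1-\delta$.
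\end{proof}

\subsection{A Lower Bound in Terms of Stages}
\label{sec:stages}

Below ratio two, we can simulate a number of rounds that is linear in $K$ with only two rows. The penalty for ignoring a string is now paid in $T$ small installments, and the adversary repeats the string until it is acknowledged. In return, the decision maker may end the game with one large test. This test is affordable when the budget is spread out, and an installment is cheap when the budget is concentrated.

\begin{theorem}\label{thm:stages}
Let $m\ge2$, $j\ge1$ and $1\le\rho<2\bigl(1-\frac{j-1}{K-1}\bigr)$. Then $\Gap(K,m,\rho)$ is $\Sigma^p_{2j+1}$-hard, even with unit budgets.
\end{theorem}
\begin{proof}
We reduce from $\mathrm{QSAT}_{2j+1}$ and use only rows $1$ and $2$. Choose a rational $\delta\in(0,1)$ with
\[
(1-\delta)\Bigl(1-\frac{j-1}{T}\Bigr)>\rho\Bigl(\frac12+\delta\Bigr).
\]
Let $D=1/\delta$, $\eta=\delta^2/2$, $p=\lceil\delta q/2\rceil$ and $\Z_k=\Delta(\F\times\F)$.

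The decision maker builds a set $\mathcal T$ of sequences of at most $j$ strings, each with an answer that cannot be changed later. In stage $0$, the set $\mathcal T$ contains only the empty sequence, and she chooses its answer $a_0$. In stage $k\ge1$ with scenario $\zeta$, she has two options.
\begin{itemize}
\item \emph{Continue.} She chooses $S\subseteq\F$ with $|S|=p$ and $H\subseteq\F\times\F$ with $|H|\le Dq$. Row $1$ receives
\[
\frac1T\cdot\frac qp\sum_{(s,\sigma)\in(S\times\F)\setminus H}\zeta_{s,\sigma}.
\]
For each $\pi$ of length less than $j$ that was in $\mathcal T$ before this stage, and each $b\in\Lambda(H)$, the sequence $(\pi,b)$ joins $\mathcal T$. She supplies answers for the sequences that are new.
\item \emph{Stop.} She chooses $s\in\F$ and $\chi:\F\to\{1,2\}$. Let $g_i=q\sum_{\sigma:\chi(\sigma)=i}\zeta_{s,\sigma}$. Row $1$ receives $\bigl(1-\frac{k-1}T\bigr)g_1$ and row $2$ receives $g_2$. Later stages add no load and no sequences.
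\end{itemize}
The rules require that every sequence of length $j$ in $\mathcal T$ satisfies $\psi$, together with the answers to its prefixes. By Lemma~\ref{lem:list}, the set $\mathcal T$ has polynomial size and the rules can be checked in polynomial time.

\textbf{Claim 1:} If the sentence is true, then $\Rob\le1/2+\delta$.

\emph{Proof of the claim.} She takes all answers from a winning strategy of the prover. Given $\zeta$, let $H=\{(s,\sigma):\zeta_{s,\sigma}\ge\delta/q\}$, so $|H|\le Dq$. Put
\[
U(s)=q\sum_\sigma\zeta_{s,\sigma},\qquad V(s)=q\sum_{\sigma:(s,\sigma)\in H}\zeta_{s,\sigma}.
\]
The average of $U$ is at most $1$. So at least $\delta q/(1+\delta)\ge\delta q/2$ elements $s$ have $U(s)\le1+\delta$. Let $S$ consist of $p$ of them.

If $V(s)\ge1/2$ for all $s\in S$, she continues with $S$ and $H$. Row $1$ receives $1/T$ times the average of $U-V$ over $S$, which is at most $(1/2+\delta)/T$.

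Otherwise she stops with an element $s\in S$ that has $V(s)<1/2$. She puts all $\sigma$ with $(s,\sigma)\in H$ into class $1$. Each remaining symbol contributes less than $\delta$, and she adds these symbols one at a time to the lighter class. Then
\[
g_1,g_2\le\max\{V(s),\,(U(s)+\delta)/2\}\le1/2+\delta .
\]

If she stops in stage $k$, row $1$ ends with at most $(\frac12+\delta)\bigl(\frac{k-1}T+1-\frac{k-1}T\bigr)=\frac12+\delta$, and row $2$ ends with at most $\frac12+\delta$. The same bounds hold if she never stops.

\textbf{Claim 2:} If the sentence is false, then $\Rob\ge(1-\delta)\bigl(1-\frac{j-1}T\bigr)$.

\emph{Proof of the claim.} The adversary keeps a sequence $\pi\in\mathcal T$, which is initially empty. Let $b$ be the next move of a fixed winning strategy of the refuter, after $\pi$ and the answers to its prefixes. The adversary puts $1/q$ on each point of the graph of $P_b$.

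If she continues with $b\in\Lambda(H)$, he replaces $\pi$ by $(\pi,b)$. If this happens $j$ times, the rules are violated and the cost is infinite. So assume that it happens at most $j-1$ times. Whenever she continues with $b\notin\Lambda(H)$, at least $p-\eta q\ge(1-\delta)p$ points of the graph lie in $(S\times\F)\setminus H$. Row $1$ then receives at least $(1-\delta)/T$. This proves the bound if she never stops.

If she stops in stage $k$, then $g_1=1$ or $g_2=1$. In the second case, row $2$ has load one. In the first case, row $1$ has load at least
\[
(1-\delta)\frac{k-j}{T}+1-\frac{k-1}T\ \ge\ (1-\delta)\Bigl(1-\frac{j-1}T\Bigr).
\]

The two claims and the choice of $\delta$ complete the reduction.
\end{proof}

\subsection{The Resulting Classification}
\label{sec:summary}

\begin{cor}\label{cor:main}
Fix $K,m\ge2$, $\rho\ge1$ and $0<\varepsilon\le1$. The problem $\Gap(K,m,\rho)$ is in $\Sigma^p_{2K-1}$, and the following holds.
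\begin{enumerate}
\item[(a)] It is in NP if $\rho\ge m$, and it is $\Sigma^p_3$-hard if $\rho<m$.
\item[(b)] If $2+\varepsilon\le\rho<m$, it is $\Sigma^p_i$-hard for $i=\min\{2K-1,2\lceil m/\rho\rceil-1\}$, and it is in $\Sigma^p_{i'}$ for $i'=\lfloor12062\,m/(\varepsilon^3\rho)\rfloor$.
\item[(c)] If $\rho\le2-\varepsilon$, it is $\Sigma^p_{\lceil\varepsilon K\rceil}$-hard.
\end{enumerate}
All hardness statements hold with unit budgets.
\end{cor}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm:np} and~\ref{thm:collapse}. For hardness in (a) and (b), use Theorem~\ref{thm:rows} with $j=1$ and with $j=\min\{K-1,\lceil m/\rho\rceil-1\}$, respectively. For (c), use Theorem~\ref{thm:stages} with $j=\lceil\varepsilon(K-1)/2\rceil$. Here $2(j-1)/(K-1)<\varepsilon$ and $2j+1\ge\varepsilon K$.
\end{proof}

Parts (b) and (c) together reduce the number of stages. By (c) with $\varepsilon=1$, the exact problem $\Gap(i',2,1)$ is $\Sigma^p_{i'}$-hard. So in the range of (b), for every fixed $K$, the problem $\Gap(K,m,\rho)$ reduces in polynomial time to an exact problem with two rows and only $O(\varepsilon^{-3}m/\rho)$ stages.

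The lower bounds also transfer to classical combinatorial problems. We use the NP-S-complete problems of \cite{GJOW26}. They include Hamiltonian cycle, as well as independent set and vertex cover with a given bound on the size.

\begin{cor}
Theorems~\ref{thm:rows} and~\ref{thm:stages} and the hardness part of Theorem~\ref{thm:coupled} remain true if $\X$ is the solution set of an instance of any fixed NP-S-complete problem, with the elements of that instance distributed over the stages.
\end{cor}
\begin{proof}
NP-S-completeness provides a solution-embedding reduction from binary linear feasibility. It maps our variables injectively to elements of the new instance, such that the restrictions of the new solutions to these elements are exactly the members of $\X$. Give each of these elements the stage and the column of its variable. Put all other elements into the last stage with zero columns. This does not change $\Rob$.
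\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have measured how much convex uncertainty simplifies a robust problem with binary decisions, a fixed number of stages and $m$ nonnegative uncertain rows. Unless the polynomial hierarchy collapses, no compact MIP has a better guarantee than the factor $m$ obtained by summing up the rows. If the stages are independent, convexity continues to help for smaller ratios. For a ratio $\rho<m$ that is bounded away from two from above, $\Theta(\min\{K,m/\rho\})$ quantifiers are necessary and sufficient. Below two, their number is linear in $K$.

Several questions remain. For $m\ge3$ and $\rho=2$, we do not know whether the level is bounded independently of $K$. We have not optimized the constant in Theorem~\ref{thm:collapse} or its dependence on $\varepsilon$. Our certificates have size polynomial in the input only for fixed $K$, so the theorem is a structural result and does not yet give a practical algorithm. It would also be interesting to classify the model with one budget shared by all stages, whose coupling is much simpler than the one in Theorem~\ref{thm:coupled}. Finally, our reductions need an expressive set $\X$, and better ratios may be possible when $\X$ describes paths, matchings or spanning trees.

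\end{document}
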